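# Local Minimax Estimation of Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a single log-concave estimate of a density on $\mathbb R^d$ whose log-density at a point, score at a point, and mode are each as accurate as the hardest two-point testing problem allows. The guarantee holds at every log-concave density, up to a factor depending only on $d$. It covers varying confidence levels and adversarial corruption of the sample, although the estimator is told neither. There is no smoothness assumption and no logarithmic loss. We also express the local minimax risks through a convex set on which the log-density is nearly affine, and show that beating them at one density incurs a penalty at another.

## 1 Introduction

Methods for learning a log-concave density are usually judged by their worst-case risk in a global distance. By this standard the problem is well understood. The maximum likelihood estimator needs no bandwidth (Cule et al., 2010), and it is minimax in Hellinger distance up to logarithms (Kim and Samworth, 2016; Kur et al., 2019).

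Many uses of a fitted density are local, however. A classifier evaluates $\log f$ at a point, a Langevin sampler evaluates the score $\nabla\log f$, and a point prediction reports the mode. The difficulty of these tasks depends heavily on $f$. The natural rate for the density is $n^{-1/2}$ at the center of a uniform distribution and $n^{-2/(d+4)}$ at the center of a Gaussian. In the worst case, the mode cannot be estimated consistently at all.

Cai and Low (2015) proposed a benchmark that sees such differences. For a functional $\theta$ on a class $\mathcal F$, the local minimax risk at $f$ is
$$R_\theta(f)=\sup_{g\in\mathcal F}\ \inf_{\hat\theta}\ \max\{\mathrm{err}(\hat\theta,f),\ \mathrm{err}(\hat\theta,g)\}.\tag{1.1}$$
The estimator in (1.1) knows that the truth is $f$ or $g$. The question is whether one estimator, knowing only $\mathcal F$, can match $R_\theta(f)$ at every $f$. This is possible in univariate convex regression (Cai and Low, 2015; Cai et al., 2024). For log-concave densities it has, to our knowledge, been open even when $d=1$.

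We answer the question positively in every fixed dimension, and in a strong form. One concave function $\hat\varphi$, computed from the data alone, attains the benchmark by plug-in for the log-density, the score and the mode. It does so at every confidence level and under an unknown fraction of adversarial outliers. Smoothness classes allow no such result. There, pointwise adaptation costs a logarithm (Lepski, 1990; Brown and Low, 1996), and adaptation to both smoothness and arbitrary contamination is impossible (Liu and Gao, 2019).

Section 2 evaluates the benchmark and treats superefficiency. Section 3 presents the estimator. Section 4 discusses earlier work and what remains open. Proofs are in the appendices.

## 2 Local minimax risk

Let $\mathcal F$ be the upper semicontinuous log-concave densities on $\mathbb R^d$. For $f\in\mathcal F$, write $\varphi=\log f$ and let $F$ be the corresponding measure. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$.

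We draw $n$ independent points from $f$. An adversary inspects them and replaces at most $\eta n$ of them; the case $\eta=0$ is included. Fix $\delta\le e^{-4}$ and put $u=\log(1/\delta)$.

We consider three functionals: the value $\varphi(x)$, the score $\nabla\varphi(x)$, and the mode. For the last two, we restrict attention to densities that are differentiable at $x$ or have a unique mode, respectively, and measure error in an arbitrary seminorm $\|\cdot\|$. Define $\mathrm{err}(\hat\theta,f)$ as the least $r$ such that, with probability at least $1-\delta$, every corruption of the sample gives $\|\hat\theta-\theta(f)\|\le r$.

With $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, define the neighborhood and the modulus of continuity
$$\mathcal N(f)=\Big\{g\in\mathcal F: H^2(f,g)\le \frac u{4n}\ \text{ or }\ \mathrm{TV}(f,g)\le\frac\eta2\Big\},\qquad \omega_\theta(f)=\sup_{g\in\mathcal N(f)}\|\theta(g)-\theta(f)\|.$$

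Let $\mathrm{depth}(x)$ be the least $F$-measure of a closed halfspace containing $x$. For a large constant $C_1=C_1(d)$, we assume throughout that
$$C_1(u/n+\eta)\le \mathrm{depth}(x)\quad\text{(value and score)},\qquad C_1(u/n+\eta)\le1\quad\text{(mode)}.\tag{2.1}$$
The depth condition is necessary up to the constant. If $\mathrm{depth}(x)<\max\{u/(16n),\eta/2\}$, we can make $f$ decay arbitrarily fast on a halfspace with $x$ in its interior while staying in $\mathcal N(f)$. The moduli of the value and of the score, in any norm, are then infinite.

### 2.1 The risk is determined by flat sets

Fix a supergradient $p$ of $\varphi$ at $x$. Define the flat sets at $x$ and at the mode by
$$M(h)=\{y:\ \varphi(x\pm y)\ge\varphi(x)\pm\langle p,y\rangle-h,\ \ |\langle p,y\rangle|\le1\},\qquad \Sigma(h)=\{\varphi\ge\max\varphi-h\}.$$
Put $v_x(h)=f(x)\operatorname{vol}M(h)$ and $v_*(h)=(\max f)\operatorname{vol}\Sigma(h)$. By concavity, each of these functions satisfies
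$$v(h)\le v(sh)\le s^dv(h)\qquad(s\ge1).\tag{2.2}$$
The *critical heights* $h_x$ and $h_*$ are the smallest $h$ such that
$$v(h)h^2\ge u/n\quad\text{and}\quad v(h)h\ge\eta,\tag{2.3}$$
for $v=v_x$ and $v=v_*$ respectively. By continuity, one of the two inequalities is an equality at the critical height. Writing $M^\circ$ for the polar set, let
$$\varepsilon_{\rm value}=h_x,\qquad \varepsilon_{\rm score}=h_x\sup_{\xi\in M(h_x)^\circ}\|\xi\|,\qquad \varepsilon_{\rm mode}=\operatorname{diam}_{\|\cdot\|}\Sigma(h_*).$$

**Theorem 2.1.** *Under (2.1), each of the three functionals satisfies $R_\theta(f)\asymp\omega_\theta(f)\asymp\varepsilon_\theta$.*

**Example 2.2.** Let $f(y)\propto\exp(-\sum_i|y_i|^{k_i})$ in some unknown affine coordinates, with $k_i\ge1$, and put $s=\sum_i1/k_i$. Then
$$h_*\asymp(u/n)^{1/(2+s)}+\eta^{1/(1+s)},$$
and the risk for the $i$th coordinate of the mode has order $h_*^{1/k_i}$. For $d=1$, $k_1=2$ and $\eta=0$, this is the rate $n^{-1/5}$ of Balabdaoui et al. (2009).

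**Example 2.3.** If $f$ is uniform on a convex body $K$, then $M(h)=(K-x)\cap(x-K)$. With $v=\operatorname{vol}M(h)/\operatorname{vol}K$, the risk for the value has order $\sqrt{u/(nv)}+\eta/v$. At a fixed point of a Gaussian, it has order $(u/n)^{2/(d+4)}+\eta^{2/(d+2)}$, and the risk for the score is the square root of this.

### 2.2 Superefficiency

An estimator that beats the modulus at one density loses its confidence level at another.

**Proposition 2.4.** *Suppose that (2.1) holds, $\omega_\theta(f)>0$, and $\mathrm{err}(\hat\theta,f)\le\omega_\theta(f)/4$. Then there is $g\in\mathcal N(f)$ such that, on an uncorrupted sample from $g$,*
$$\|\hat\theta-\theta(g)\|>\omega_\theta(f)/4\ge c\,\omega_\theta(g)$$
*with probability at least $\sqrt\delta/4$.*

## 3 An adaptive estimator

A concave function is the infimum of the affine functions above it. We therefore collect affine functions that the data certify to lie above $\varphi$. The evidence is that $\varphi$ nearly reaches the affine function on some ellipsoid and falls away from it in every direction.

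Ellipsoids are closed and have nonempty interior. For an ellipsoid $B$, let $|y|_B$ be the distance of $y$ from its center, in the norm that makes $B$ a unit ball. A *quarter* of $B$ is any ball of radius $1/4$ in that norm, not necessarily inside $B$. We write $\frac12B=\{|y|_B\le1/2\}$.

> **Algorithm 1: Envelope of certified affine functions**
>
> Input: the empirical measure $P$ of the observed points.
>
> A *certificate* consists of an ellipsoid $B$ with center $z$, a number $\lambda\in(0,1]$, and an affine function $a$ with $|a(y)-a(z)|\le|y|_B$, such that:
>
> **(Fit)** Every quarter $E\subset B$ satisfies $P(E)\ge e^{-\lambda}\int_Ee^a$.
>
> **(Guard)** Every ellipsoid $E\subset\mathbb R^d$ satisfies
> $$P(E)\le\max\Big\{e^{-80d}\int_Be^a,\ \int_E\exp\Big(a(y)+\lambda-\frac{\lambda|y|_B}{16d}\Big)dy\Big\}.$$
>
> Output: $\hat\varphi(y)=\inf\{a(y)+6\lambda\}$ over all certificates.

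The function $\hat\varphi$ is concave, and the procedure is affine equivariant. It contains no significance threshold, which is why it needs neither $\delta$ nor $\eta$.

Some certificates will be false, since we do not pay for a union bound over all locations. The guard confines their effect. A false certificate that lowers $\hat\varphi(x)$ must have at least the mass of the flat set at $x$, up to a constant, and must lie near that set. Noise is therefore controlled only locally, and no logarithm appears.

Call a pair $(h,v)$ *$\Lambda$-resolved* if
$$0<h\le1/\Lambda,\qquad nvh^2\ge\Lambda u,\qquad vh\ge\Lambda\eta.$$
In the next two propositions, $\Lambda$ is a sufficiently large constant depending on $d$. Each conclusion holds with probability at least $1-e^{-u}$, simultaneously for all corruptions.

**Proposition 3.1.** *Let $B_0$ be an ellipsoid centered at $x$. Let $b\ge\varphi$ be affine, with $|b(y)-b(x)|\le|y|_{B_0}$ everywhere and $\varphi\ge b-h$ on $B_0$. If $(h,e^{b(x)}\operatorname{vol}B_0)$ is $\Lambda$-resolved, then $\hat\varphi(x)\ge\varphi(x)-400h$.*

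**Proposition 3.2.** *Let $a$ be affine with $\inf(a-\varphi)=0$. Suppose that $a$ varies by at most $4$ on $S=\{\varphi\ge a-t\}$. If $(t,F(S))$ is $\Lambda$-resolved, then $\hat\varphi\le a+12t$ everywhere.*

These lead to our main result.

**Theorem 3.3.** *For every $f\in\mathcal F$ and all $x,n,\delta,\eta$ satisfying (2.1), the following hold with probability at least $1-\delta$, for every corruption and every seminorm.*

1. *$|\hat\varphi(x)-\varphi(x)|\le C\,R_{\rm value}(f)$.*
2. *If $\varphi$ is differentiable at $x$, then $\hat\varphi$ has supergradients at $x$, and each of them is within $C\,R_{\rm score}(f)$ of $\nabla\varphi(x)$.*
3. *If $f$ has a unique mode, then $\hat\varphi$ has maximizers, and each of them is within $C\,R_{\rm mode}(f)$ of that mode.*

*If $\delta\le1/n$, one event of probability $1-\delta$ serves for all $x$ satisfying (2.1).*

**Remark 3.4.** The log-concave function $e^{\hat\varphi}$ need not integrate to one. Normalizing it leaves parts 2 and 3 unchanged. Part 1 concerns the unnormalized estimate.

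## 4 Related work and future directions

Moduli of continuity entered minimax theory through Donoho and Liu (1991). The closest results to ours are those of Cai and Low (2015), Cai et al. (2013) and Cai et al. (2024). They attain two-point benchmarks for the value, minimum and minimizer of a univariate convex regression function under Gaussian noise, using procedures tailored to each functional. Zhu et al. (2016) describe a local modulus through a flat set and generate alternatives by linear tilts; we use multivariate forms of both devices. Compton and Valiant (2025) attain the two-point rate, up to logarithms, for the center of a univariate mixture of symmetric log-concave densities.

For univariate log-concave densities, Balabdaoui et al. (2009), Doss and Wellner (2019) and Deng et al. (2023) give asymptotic results for local parameters under local smoothness conditions. Walther et al. (2022) give finite-sample confidence bands. Multivariate adaptation in global loss is studied by Feng et al. (2021).

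Several of our tools are classical. Extrapolating local averages by convexity is used by Dümbgen (2003) and Cai et al. (2013). The guard resembles the excess-mass scans of Hartigan (1987) and Nolan (1991). The set $M(h)$ is a functional Macbeath region, and its comparison with halfspace depth parallels the comparison with caps in Bárány and Larman (1988).

Three questions remain. Our constants grow at least exponentially with $d$, and we have not optimized them. We do not give an efficient way to compute $\hat\varphi$. Finally, we do not know whether an estimate integrating exactly to one can satisfy part 1 of Theorem 3.3.

## Appendix A. Proofs for the local minimax risk

### A.1 Geometric lemmas

We use John's theorem: if $E$ is the largest ellipsoid in a convex body $K$, then $K\subset\{|y|_E\le d\}$. We also use that the sets $\{\varphi\ge s\}$ are compact.

**Lemma A.1.** *Let $\psi$ be concave and upper semicontinuous with maximum $0$. Suppose $\{\psi\ge-t\}$ is a convex body with John ellipsoid $E$. Then*
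$$\psi(y)\le t\Big(\frac12-\frac{|y|_E}{2d}\Big)\quad\text{for all }y.$$

*Proof.* This is trivial if $|y|_E\le d$ or $\psi(y)=-\infty$. Otherwise $\psi(y)=-st$ with $s>1$. For a maximizer $y^*$, both $y^*$ and $y^*+(y-y^*)/s$ lie in $\{\psi\ge-t\}$. Hence $|y|_E\le d+2ds$. ∎

Apply this with $t=1$ to $\varphi$ restricted to a closed convex set $K$ with $F(K)>0$. With $f_K=\max_Kf$, we obtain an ellipsoid $E'\subset K$ such that
$$f\ge f_K/e\ \text{ on }E',\qquad f(y)\le2f_Ke^{-|y|_{E'}/(2d)}\ \text{ on }K,\qquad F(E')\ge cF(K).\tag{A.1}$$

**Lemma A.2.** *Let $g\in\mathcal F$ and let $a$ be affine. If $\int_Eg\ge e^{-\Delta}\int_Ee^a$ for every quarter $E\subset B$, then $\log g\ge a-\Delta$ on $\frac12B$.*

*Proof.* The closed convex set $\{\log g\ge a-\Delta\}$ meets every quarter inside $B$. If it missed a point of $\frac12B$, it would miss a closed halfspace containing that point. Such a halfspace contains a quarter inside $B$. ∎

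For the value and the score, translate $x$ to $0$ and write
$$L(y)=\langle p,y\rangle,\qquad b=\varphi(0)+L,\qquad D=b-\varphi\ge0.$$

**Lemma A.3.** *For each $h>0$ there are a Euclidean norm $|\cdot|$ and a vector $q$, with $|\langle q,y\rangle|\le d|y|$, such that*
$$B(h):=\{|y|\le1/(2d)\}\subset M(h)\subset\{|y|\le1\},$$
$$\langle q,y\rangle+|y|\le\max\{1,\ D(y)/h,\ -L(y)\}.\tag{A.2}$$
*Moreover, $\mathrm{depth}(0)\lesssim v_x(1)$.*

*Proof.* The set $K=\{D\le h,\ L\ge-1\}$ is a convex body with $0$ in its interior, and $M(h)=K\cap(-K)$. Let $q+E$ be the John ellipsoid of $K^\circ$, where $E$ is centered at $0$. Let $|\cdot|$ be the support function of $E$.

Since $0\in K^\circ\subset q+dE$, we have $q\in dE$. The gauge of $K$ thus lies between $\langle q,y\rangle+|y|$ and $2d|y|$. By convexity it is also at most the right side of (A.2). This proves both displays.

Now take $h=1$ and consider the halfspace $\{L(y)\le\langle q,y\rangle\}$. There, whichever term attains the maximum in (A.2), we get $L-D\le1-|y|/2$. Integrating $f=f(0)e^{L-D}$ over the halfspace gives the last claim. ∎

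By (A.1) we also have $v_*(1)\ge c$. Hence (2.1) and (2.2) make $h_x$ and $h_*$ at most $(C/C_1)^{1/(d+2)}$. For any prescribed constant $\Lambda$, a large enough $C_1$ therefore ensures that
$$(h,v_x(h))\text{ at }h=\Lambda h_x\quad\text{and}\quad(h,v_*(h))\text{ at }h=\Lambda h_*\quad\text{are }\Lambda\text{-resolved}.\tag{A.3}$$

### A.2 Lower bound

If $U\ge0$ and $g\propto fe^{-U}$ is a density, then
$$\mathrm{TV}(f,g)\le\int fU,\qquad H^2(f,g)\le\int fU^2.$$
The first bound holds because $g\ge fe^{-U}$. The second holds because normalizing $\sqrt f e^{-U/2}$ at most doubles its $L^2$ distance from $\sqrt f$.

Let $h$ be the critical height and $v=v(h)$. One inequality in (2.3) is an equality. So $g\propto fe^{-\tau U}$ lies in $\mathcal N(f)$, for a small constant $\tau$, whenever it is log-concave and
$$\int fU^k\lesssim h^kv\qquad(k=1,2).\tag{A.4}$$

*Score.* Use Lemma A.3. For $\xi$ with $|\langle\xi,y\rangle|\le|y|/2$ for all $y$, let
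$$U(y)=\big(h+h\langle q+\xi,y\rangle-D(y)\big)_+.$$
Then $\varphi-U$ is the minimum of $\varphi$ and an affine function, so $\varphi-\tau U$ is concave.

Where $U>0$, we have $\langle q,y\rangle+|y|>D/h+|y|/2-1$. If also $|y|>4$, then (A.2) forces $L\le1-|y|/2$. Since $L\le2d|y|$ everywhere, $f\lesssim f(0)e^{-|y|/2}$ on $\{U>0\}$. Together with $U\lesssim h(1+|y|)$, this gives (A.4).

The score at $0$ changes by $-\tau h(q+\xi)$. Comparing $\xi$ with $-\xi$ gives $\omega_{\rm score}\ge\tau h\|\xi\|$. All $\xi\in M(h)^\circ/(4d)$ are allowed, so $\omega_{\rm score}\gtrsim\varepsilon_{\rm score}$.

*Value.* The same alternative changes the value at $0$ by $-\tau h-\log Z$, where its normalizing constant satisfies $Z\ge1-C\tau hv$. If $v$ is below a small constant, the change is at most $-\tau h/2$.

Otherwise $v\ge c$. Take $E'$ from (A.1) with $K=\mathbb R^d$. Let $U$ be $h$ times the distance, in the norm of $E'$, to the segment joining $0$ and the center of $E'$. Then $U$ is convex and satisfies (A.4). Also $U(0)=0$, and $U\ge h/2$ on a set of measure at least $c$. The value therefore increases by at least $c\tau h$.

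*Mode.* Let $x^*$ be the mode, and take $y_0\in x^*+\frac14(\Sigma(h)-x^*)\subset\Sigma(h/4)$. Let
$$U(y)=(\varphi(y)-\max\varphi+h/4)_++\epsilon\|y-y_0\|_2.$$
For small $\epsilon>0$ we have $\int fU^k\le2(h/4)^kv$. Thus $g\propto fe^{-U}$ lies in $\mathcal N(f)$, and its unique mode is $y_0$.

We have shown that $\omega_\theta\gtrsim\varepsilon_\theta$ in all three cases.

*Testing.* Let $g\in\mathcal N(f)$. In the Hellinger case, the two error probabilities of any test sum to at least
$$\tfrac12(1-H^2/2)^{2n}\ge\sqrt\delta/2>2\delta.\tag{A.5}$$
In the total variation case, couple the samples optimally. By Markov's inequality, with probability at least $1/2$ the sample from $g$ is a permitted corruption of the sample from $f$. The error probabilities then sum to at least $1/2$. In either case $R_\theta(f)\ge\|\theta(g)-\theta(f)\|/2$, so $R_\theta\ge\omega_\theta/2$.

### A.3 Upper bound

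Fix a large numerical constant $C_2$. Call $g\in\mathcal F$, with measure $G$, *close* to $f$ if every ellipsoid $E$ satisfies
$$|G(E)-F(E)|\le C_2\Big(\sqrt{u\max\{F(E),G(E)\}/n}+u/n+\eta\Big).$$
If $g$ is not close, then by Bernstein's inequality the count in one ellipsoid distinguishes $f$ from $g$ with probability $1-\delta$, despite corruption. Such a $g$ contributes zero to (1.1). It remains to show that $\|\theta(g)-\theta(f)\|\lesssim\varepsilon_\theta$ for close $g$.

Take $h$ as in (A.3), with $\Lambda$ large. Then $|\log(G(E)/F(E))|\le h$ whenever either mass is at least $cv(h)$.

For the value and the score, Lemma A.2 gives $\psi:=\log g-b\ge-2h$ on $\frac12B(h)$. For $y\in\frac12B(h)$, concavity gives $\psi\ge\psi(y)/2-h$ on the quarter $E$ centered at $y/2$. Since $G(E)\le e^h\int_Ee^b$, we get $\psi(y)\le4h$. Thus $|\psi(0)|\le4h$ and $\nabla\psi(0)\in12hB(h)^\circ\subset Ch_xM(h_x)^\circ$.

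For the mode, let $B$ be the John ellipsoid of $\Sigma(h)$, and translate its center to $0$. Lemma A.2 gives $\log g\ge\max\varphi-2h$ on $\frac12B$. The same bound holds at the mode $y$ of $g$, and hence on the quarter centered at $y/2$. So $\varphi\ge\max\varphi-3h$ somewhere on that quarter. Lemma A.1 gives $|y|_B\le C$. Since $\operatorname{diam}\Sigma(h)\le\Lambda\operatorname{diam}\Sigma(h_*)$, Theorem 2.1 follows. ∎

### A.4 Proof of Proposition 2.4

Choose $g\in\mathcal N(f)$ with $\|\theta(g)-\theta(f)\|>\omega_\theta(f)/2$. The testing bounds in Section A.2 show that the error under $g$ exceeds $\omega_\theta(f)/4$ with probability at least $\sqrt\delta/2-\delta\ge\sqrt\delta/4$. Both $g$ and every member of $\mathcal N(g)$ are close to $f$. Section A.3 therefore gives $\omega_\theta(g)\lesssim\varepsilon_\theta\lesssim\omega_\theta(f)$. ∎

## Appendix B. A localized deviation inequality

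We use the following consequence of Giné and Koltchinskii (2006, Theorem 3.1) and Bousquet (2002). Let $P_n$ be the uncorrupted empirical measure. Consider a class of subsets of a set $S$, with VC dimension at most $V$, each of $F$-measure at most $\pi$. For $s\ge1$, with probability at least $1-e^{-s}$,
$$\sup_E|P_n(E)-F(E)|\le C_V\big(\sqrt{\pi w/n}+w/n\big),\qquad w=s+\log_+(F(S)/\pi).\tag{B.1}$$
For ellipsoids, $V$ depends only on $d$.

**Lemma B.1.** *For every $A\ge2$ there is $\Lambda=\Lambda(A,d)$ with the following property. Suppose that $f(y)\le\alpha e^{|y|_B}$ everywhere. Put $v=\alpha\operatorname{vol}B$, and suppose that $(h,v)$ is $\Lambda$-resolved. For an ellipsoid $E$, define*
$$m=\frac{\max\{P(E),F(E)\}}v,\qquad r=\frac1{F(E)}\int_E|y|_B\,dF,\qquad Z=\log\frac{P(E)}{F(E)}.$$
*With probability at least $1-e^{-u}$, for all corruptions, every $E$ with $m\ge1/A$ has $F(E)>0$ and satisfies:*

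1. *$Z\le(h/A)(1+r/m)$.*
2. *If $r\le Am$, then $|Z|\le h/A$.*
3. *If $r\le Am$ and $\max_Ef\le\alpha(Am)^A$, then $|Z|\le(h/A)m^{-1/3}$.*

*If $u\ge\log n$, one event serves for all $B,\alpha,h$.*

*Proof.* For large $\Lambda$, we have $mv\ge2\eta$ and $nmv\ge12V$. Almost surely, the clean points lie in the interior of the support. So $F(E)=0$ would imply $P(E)\le\eta$ and $m<1/A$.

*Envelopes.* Take $E'\subset E$ from (A.1). The Lebesgue average of $|\cdot|_B$ over $E'$ is at most $Cr$. Shrinking $E'$ by a factor of four toward a maximizer of $|\cdot|_B$ gives a set on which $|\cdot|_B$ is at least half its maximum. Hence $|\cdot|_B\le Cr$ on $E'$.

It follows that $f_E:=\max_Ef\le\alpha e^{1+Cr}$ and $|y|_B\le Cr(1+|y|_{E'})$ for all $y$. By (A.1), $E$ is contained in
$$S_i=\{y:f(y)\le\alpha\exp(i-e^{-i}|y|_B)\}$$
for some positive integer
$$i\le C+\log(1+r)+\log_+(f_E/\alpha)\le C(1+r).\tag{B.2}$$
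Integration gives $F(S_i)\le Cve^{(d+1)i}$.

*Moderate deviations.* For $i\ge1$ and $l\in\mathbb Z$, put $s=u+i+|l|+2$. Apply (B.1) to the ellipsoids in $S_i$ of measure at most $ve^l$. Given $E$, choose $i$ as in (B.2) and $l=\lceil\log m\rceil$. Outside events of probability $e^{-s}$,
$$|P(E)-F(E)|\le C\zeta\,mv,\qquad \zeta=\sqrt{\frac s{nmv}}+\frac s{nmv}+\frac\eta{mv}.\tag{B.3}$$

*Large deviations.* Fix $(i,l)$ with $j=\lceil nve^l/6\rceil\ge2V$, and an integer $k\ge4$. Consider the event that some ellipsoid in $S_i$ contains at least $j$ clean points but has measure at most $j/(2kn)$.

We use a ghost sample of unequal size, as in Devroye (1982). Draw $(k-1)n$ further points. With probability at least $1/2$, the ellipsoid contains at most $j$ of them. Now condition on the pooled sample. A fixed subset of it has at least $j$ original points and at most $j$ ghost points with probability at most $(4/k)^j$.

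By Sauer's lemma, the expected number of subsets cut out by ellipsoids in $S_i$ is at most $C(1+knF(S_i))^V$. Since $n F(S_i)\le Cje^{(d+1)s}$ and $j\ge2V$, the event has probability at most $e^{C(j+s)}k^{-j/2}$. This is at most $e^{-s}$ for some $k$ with $\log k\le C(1+s/j)$.

If $P(E)>F(E)$, then $E$ contains at least $nmv/2$ clean points, and hence at least $j$. Outside the event just considered, therefore,
$$Z\le C\big(1+s/(nmv)\big).\tag{B.4}$$

*Conclusion.* All the exceptional probabilities sum to less than $e^{-u}$. If $\zeta\le c$, then (B.3) gives $|Z|\le C\zeta$. Otherwise (B.4) gives $Z\le C\zeta$. Since $(h,v)$ is resolved, (B.2) yields
$$\zeta\le C_A\Lambda^{-1/2}h(1+r/m).$$
This proves parts 1 and 2. Under the assumptions of part 3, $s\le C_Aum^{1/3}$, so $\zeta\le C_A\Lambda^{-1/2}hm^{-1/3}$.

If $u\ge\log n$, apply (B.1) instead with $S=\mathbb R^d$ and $\pi=e^{-l}$, for $0\le l\le\lceil\log n\rceil$. This gives (B.3) with $s=Cu$ for every $B,\alpha,h$, and all three parts follow. ∎

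Below, $A$ is a large constant depending on $d$. The constants $c,C$ in the proofs of Propositions 3.1 and 3.2 do not depend on $A$.

## Appendix C. Proofs for the estimator

### C.1 Proof of Proposition 3.1

Translate $x$ to $0$. Put $\alpha=e^{b(0)}$ and $v=\alpha\operatorname{vol}B_0$, and work on the event of Lemma B.1 for $B_0$. Suppose that a certificate $(B,\lambda,a)$ with center $z$ satisfies
$$H:=\psi(0)>6\lambda+400h,\qquad\text{where }\psi=\varphi-a.$$
We derive a contradiction. Write $\mu(E)=\int_Ee^a$ and $\rho=\mu(B)/v$.

**Step 1: the region where $a$ is too low has little mass.** Let
$$K=\{\psi\ge\lambda+h\},\qquad Q=K\cap\{\varphi\ge b(0)-2\},\qquad s=F(Q)/v.$$
The convex body $Q$ contains the half of $B_0$ on which $b-a\ge b(0)-a(0)$. In particular, it contains $0$ and a ball $B_1\subset B_0$ of radius $1/2$. Thus $s\ge c$ and $\operatorname{vol}Q\le e^2s\operatorname{vol}B_0$.

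Let $y\in Q$. Bounding the volume of the convex hull of $y$ and $B_1$ gives $|y|_{B_0}\le Cs$. On $(y+B_1)/2\subset Q$, the density is at least $\sqrt{\alpha f(y)}/e$. This gives $f(y)\le Cs^2\alpha$.

By (A.1), some ellipsoid $E\subset Q$ has $F(E)\ge csv$. Lemma B.1(2) gives
$$P(E)>e^{-h}F(E)\ge e^\lambda\mu(E).$$
The guard then forces $P(E)\le\mu(B)$, so $s\le C\rho$. We conclude that
$$\rho\ge c,\qquad \operatorname{vol}Q\le C\rho\operatorname{vol}B_0,\qquad |\cdot|_{B_0}\le C\rho\ \text{ on }Q,\qquad f\le C\rho^2\alpha\ \text{ on }K.\tag{C.1}$$

Since $\varphi(0)\ge b(0)-1$, concavity gives, for $t\ge1$,
$$\varphi(y/t)<b(0)-2\quad\Longrightarrow\quad\varphi(y)<b(0)-1-t.\tag{C.2}$$
Hence $f\le\alpha e^{-t}$ on $K\setminus tQ$. Summing over integer $t$ gives
$$F(K)\le F(Q)+C\alpha\operatorname{vol}Q\le C\mu(B).\tag{C.3}$$

**Step 2: the certificate lies nearby.** Let $t$ be minimal with $B\subset t(Q-Q)$. By John's theorem, $\operatorname{vol}(Q-Q)\le C\operatorname{vol}Q$. Therefore
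$$\rho\alpha\operatorname{vol}B_0=\mu(B)\le Ce^{a(z)}t^d\rho\operatorname{vol}B_0,$$
which gives
$$a\ge b(0)-d\log t-C\quad\text{on }B.\tag{C.4}$$

Suppose that $t$ exceeds a large constant. Shrink $B$ by a factor of four toward a point of $B$ with $(Q-Q)$-gauge $t$. This gives a quarter $E\subset B$ on which the gauge is at least $t/2$. Thus $3y/t\notin Q$ for each $y\in E$, and there are two possibilities.

- If $\psi(3y/t)<\lambda+h$, then concavity and $H>6(\lambda+h)$ give $\psi(y)\le-t(\lambda+h)$.
- If $\varphi(3y/t)<b(0)-2$, then (C.2) and (C.4) give $\psi(y)\le-t/4$.

In both cases $\psi(y)\le-t(\lambda+h)/8$. The fit condition now gives $P(E)\ge e^{ht/8}F(E)$ and $P(E)\ge c\rho v$.

On the other hand, $|\cdot|_{B_0}\le Ct\rho$ on $E$. So Lemma B.1(1) gives $\log(P(E)/F(E))\le(h/A)(1+Ct)$, a contradiction for large $A$. Therefore $t\le C$, and
$$|\cdot|_{B_0}\le C\rho\quad\text{and}\quad a\ge b(0)-C\qquad\text{on }B.\tag{C.5}$$

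**Step 3: extrapolation from $B$ to $0$.** Let $\mathcal E$ be the collection of quarters $E$ of $B$ that are centered in $\{|y|_B\le64d\}$ and satisfy $\max\{P(E),F(E)\}\ge e^{-2}\mu(E)$. Put
$$\nu=\sup_{E\in\mathcal E}|\log(P(E)/F(E))|.$$
These sets have $m\ge c\rho$ and $r\le C\rho$, so Lemma B.1(2) gives $\nu\le h$. The fit condition and Lemma A.2 give
$$\psi\ge-\lambda-\nu\quad\text{on }\tfrac12B.\tag{C.6}$$

Let $T=|0|_B$ and $\sigma=\min\{1/2,\,64d/T\}$. Let $E$ be the quarter centered at $(1-\sigma)z$. Concavity and (C.6) give $\psi\ge\sigma H-\lambda-\nu$ on $E$, so $E\in\mathcal E$.

We have $\mu(E)\ge4^{-d}e^{-64d-2}\mu(B)$. Hence both terms in the guard are at most $\mu(E)\exp\{\lambda(2-\sigma T/(16d))\}$. Comparing this with $P(E)\ge e^{-\nu}F(E)$ gives
$$\sigma H\le2\nu+\lambda\Big(3-\frac{\sigma T}{16d}\Big).$$
If $\sigma=1/2$, then $H\le6\lambda+4h$, contrary to assumption. So $\sigma T=64d$, and
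$$\lambda\le2h,\qquad H\le\nu T.\tag{C.7}$$

**Step 4: the noise is too small for (C.7).** We now have $\psi\ge-3h$ on $\frac12B$, and $\psi(0)>400h$. By concavity,
$$\tau y\in K\quad\text{whenever }y\in\tfrac12B\text{ and }0\le\tau\le0.98.\tag{C.8}$$
In particular $z/2\in K$. Since $f(z/2)^2\ge f(0)f(z)$, (C.1) gives
$$e^{a(z)-1}\le f(z)\le C\rho^4\alpha.\tag{C.9}$$

If $|y|_B\le65d$, the point $y'=z-(y-z)/(130d)$ lies in $\frac12B$. By concavity,
$$\varphi(y)\le(1+130d)\varphi(z)-130d\,\varphi(y').$$
With (C.5), (C.6) and (C.9), this gives $f(y)\le\alpha(C\rho)^C$. Lemma B.1(3) therefore applies to all of $\mathcal E$, and
$$\nu\le C(h/A)\rho^{-1/3}.$$

It remains to bound $T$. In the geometry of $B$, take the $(d-1)$-dimensional disc of radius $1/2$ centered at $z$ and orthogonal to the segment $[0,z]$. The points $\tau y$, with $y$ in this disc and $0.96\le\tau\le0.98$, form a frustum of volume $cT\operatorname{vol}B$.

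The frustum lies in $K$ by (C.8). On it, (C.9) gives
$$f(\tau y)\ge f(0)^{1-\tau}f(y)^\tau\ge c\,e^{a(z)}\rho^{-0.16}.$$
Thus $F(K)\ge cT\rho^{-0.16}\mu(B)$, and (C.3) gives $T\le C\rho^{0.16}$.

Since $\rho\ge c$, (C.7) yields $H\le Ch/A\le h$, a contradiction. ∎

### C.2 Proof of Proposition 3.2

The set $S$ is a convex body, because $\varphi$ is bounded below on it and $F(S)>0$. Let $B$ be its John ellipsoid shrunk by a factor of two, with center $z$. Then $|a(y)-a(z)|\le|y|_B$ and $v:=e^{a(z)}\operatorname{vol}B\ge cF(S)$.

Apply Lemma B.1 to $B$, with $\alpha=e^{a(z)}$ and height $t$. We show that $(B,2t,a)$ is a certificate.

A quarter $E\subset B$ has $F(E)\ge e^{-t}\int_Ee^a\ge cv$. The fit condition follows from Lemma B.1(2).

For the guard, Lemma A.1 gives $\varphi-a\le t/2-t|y|_B/(4d)$. Therefore
$$a(y)+2t-\frac{2t|y|_B}{16d}\ \ge\ \varphi(y)+t+\frac{t|y|_B}{8d}.$$
Suppose that $P(E)>e^{-80d}\int_Be^a$, so that $m\ge c$. By Jensen's inequality, the second term in the guard is at least $F(E)\exp(t+tr/(8d))$. By Lemma B.1(1), this is at least $P(E)$. ∎

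### C.3 Proof of Theorem 3.3

The tangent at $x$ may not qualify for Proposition 3.2. In an exponential tail, for example, it stays close to $\varphi$ while varying without bound. The next lemma tilts it toward a region with more data.

**Lemma C.1.** *In the notation of Lemma A.3, let $h\le c$. There are $t\in(0,h]$ and an affine function $a$, with $\inf(a-\varphi)=0$, such that:*

- *$a\le b+Ch$ on $M(h)$;*
- *$a$ varies by at most $4$ on $S=\{\varphi\ge a-t\}$;*
- *$F(S)\ge c\,v_x(h)(h/t)^2$.*

*Proof.* Let $\Gamma(s)=\inf\{D(y):L(y)\ge s\}\in[0,\infty]$. This function is convex, vanishes for $s\le0$, and satisfies $\Gamma(s)\ge s+\varphi(0)-\max\varphi$. For integers $i\ge0$, put
$$\gamma_i=\Gamma(i)-\Gamma(i-1),\qquad t_i=he^{-i/(2d+4)}.$$
Then $\gamma_0=0$ and $2\sum_it_i\le1/2$. The growth of $\Gamma$ implies that there is a first $k$ with $\gamma_{k+1}\ge\gamma_k+2t_k$, where $\gamma_{k+1}=\infty$ is allowed. Set
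$$t=t_k,\qquad\gamma=\gamma_k+t,\qquad J(s)=\Gamma(s)-\gamma s,\qquad\beta=-\inf J.$$

We have $\gamma\le\min\{Ch,1/2\}$. The slopes of $J$ are at most $-t$ to the left of $k-1$, and at least $t$ to the right of $k+1$. Hence
$$J(s)\ge-\beta+t(|s-k|-1).\tag{C.10}$$
The slopes of $\Gamma$ on $[i,i+1]$ are at least $\gamma_i$. Therefore
$$0\le\beta\le\sum_{i=0}^k(\gamma-\gamma_i)\le2\sum_i(i+1)t_i\le Ch.$$

Take $a=b-\gamma L+\beta$. Since $\inf_y(D-\gamma L)=\inf J$, we have $\inf(a-\varphi)=0$. The first claim follows from $|L|\le1$ on $M(h)$.

On $S$, (C.10) gives $|L-k|\le2$. This proves the second claim. It also shows that $\varphi\ge\varphi(0)+k/2-3$ on $S$. So $S$ is compact and contains a point where $a=\varphi$.

We have $a-\varphi\le Ch$ on $M(h)$. Shrinking $M(h)$ toward the contact point with ratio $t/(Ch)$ therefore gives a subset of $S$. Consequently,
$$F(S)\ge c\,v_x(h)\,e^{k/2}(t/h)^d=c\,v_x(h)(h/t)^2.\qquad∎$$

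We now prove the theorem. We apply Propositions 3.1 and 3.2 a total of $4d+2$ times, with $u+\log(4d+2)\lesssim u$ in place of $u$. Choose heights as in (A.3), with $\Lambda$ large enough to absorb all constant losses of mass.

*Value and score.* Take $h=\Lambda h_x$. The pair $(t,F(S))$ from Lemma C.1 is $c\Lambda$-resolved. So Proposition 3.2 gives $\hat\varphi\le b+Ch$ on $B(h)$.

Choose coordinates in which $B(h)$ is the unit ball. Apply Proposition 3.1 to the $2d$ balls of radius $1/2$ centered at $\pm e_i/2$. By concavity, $\hat\varphi\ge b-401h$ on the convex hull of these centers.

Thus $|\hat\varphi(0)-\varphi(0)|\le Ch$, and $\hat\varphi$ is finite near $0$. Every supergradient $\hat p$ at $0$ satisfies $\langle\hat p-p,\pm e_i\rangle\ge-Ch$. Hence $\hat p-p\in Ch_xM(h_x)^\circ$.

*Mode.* Take $h=\Lambda h_*$, and choose coordinates in which the John ellipsoid of $\Sigma(h)$ is the unit ball. Write $\varphi^*=\max\varphi$. Proposition 3.1, with $b\equiv\varphi^*$, gives $\hat\varphi(0)\ge\varphi^*-401h$.

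For $\xi=\pm he_i/(4d)$, let $a_\xi$ be the lowest affine majorant of $\varphi$ with slope $\xi$. Lemma A.1 gives
$$\varphi(y)-\langle\xi,y\rangle\le\varphi^*+h/2-h\|y\|_2/(4d).$$
Consequently $\varphi^*-h\le a_\xi(0)\le\varphi^*+h/2$, and $S_\xi=\{\varphi\ge a_\xi-h\}$ lies in the ball of radius $10d$. On $S_\xi$, the function $a_\xi$ varies by at most $5h$, and $\varphi\ge\varphi^*-5h$.

On the unit ball, $a_\xi-\varphi\le2h$. So $S_\xi$ contains that ball shrunk by half toward a contact point, and $F(S_\xi)\ge cv_*(h)$. Applying Proposition 3.2 to all $2d$ slopes gives
$$\hat\varphi(y)\le\varphi^*+13h-h\|y\|_\infty/(4d).$$
The upper semicontinuous function $\hat\varphi$ therefore attains its maximum, and every maximizer satisfies $\|y\|_\infty\le C$. In any seminorm, its distance from the mode is at most $C\operatorname{diam}\Sigma(h)\lesssim\varepsilon_{\rm mode}$.

Theorem 2.1 turns these three bounds into parts 1–3. Randomness entered only through Lemma B.1, whose last assertion gives uniformity in $x$ when $\delta\le1/n$. ∎
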